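# Comparing the *K*-means algorithm with the normal mixture model by monotone iteration: Univariate case

Claude

*Autonomous unpublished manuscript*

**Abstract**

Qiu and Tamhane (2007) compared the asymptotic expected misclassification rates (EMCRs) of the *K*-means algorithm and the mixture model (MM) method for two univariate normal clusters. Their main result concerns equal variances: as the mixing proportions become unbalanced, the EMCR of *K*-means rises and that of the MM method falls. This paper gives a short proof that rests on one elementary inequality and uses neither truncated normal moments nor bounds on Mills' ratio.

One clause of the original result, uniqueness of the solution of the *K*-means threshold equation, is shown to be false in general. The other conclusions are proved, for every separation of the means, for the solution that the algorithm reaches from the mixture mean or from any starting rule with the same monotonicity and symmetry. Whenever the solution is unique, as it is for means at most two standard deviations apart, this is exactly the original result. For unequal variances the original monotonicity claims about *K*-means also fail in general. We prove them under an explicit condition, which is also necessary for monotonicity of the threshold.

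*MSC:* 62H30; 60E15

*Keywords:* Bayes rule; Fixed point; *K*-means algorithm; Likelihood ratio order; Misclassification rate; Mixture model

## 1. Introduction

The *K*-means algorithm (MacQueen, 1967; Lloyd, 1982) alternates between assigning observations to the nearest center and recomputing the centers. With two clusters on the line, it repeatedly updates a single threshold.

The mixture model (MM) method instead fits a normal mixture, usually by the EM algorithm (Dempster et al., 1977), and assigns each observation to its most probable component. With the true parameters this is the Bayes rule. Kearns et al. (1997) contrast the two kinds of assignment, and Serov et al. (2026) study their population behavior for equal mixing proportions.

Qiu and Tamhane (2007), cited below as QT, determined how the asymptotic expected misclassification rates (EMCRs) of the two methods depend on the mixing proportion $\eta$. Their main result is the homoscedastic comparison in their Propositions 1–4. It says that the *K*-means threshold exists and is a decreasing, skew-symmetric function of $\eta$, that both EMCRs are symmetric about $\eta=\frac12$ and agree there, and that

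$$R_{\rm MM}(\eta)<R_{\rm MM}(\eta')\le R_{\rm KM}(\eta')<R_{\rm KM}(\eta)\qquad(0\le\eta<\eta'\le\tfrac12).\tag{1.1}$$

Their proof computes truncated normal means and controls them by upper and lower bounds on Mills' ratio.

QT also assert that the equation defining the threshold has only one solution. That assertion is false, so the statement must specify which solution is meant. We take the one to which the algorithm converges, under a mild condition on its starting point (Section 3.1). This choice also shortens the proof. One step of the algorithm is increasing in the current threshold and decreasing in $\eta$, and these two properties pass to the limit. When the solutions are unique the choice is immaterial, and QT's statement is recovered in full.

The tools are classical. Lemma 1 is the basic property of the likelihood ratio order (Lehmann, 1955). Comparing fixed points of ordered increasing maps is a standard device; see Milgrom and Roberts (1994). Uniqueness for log-concave densities goes back to Fleischer (1964), Trushkin (1982) and Kieffer (1983). Mease and Nair (2006) connect optimal partitions with the likelihood ratio order, and Yamamoto and Shinozaki (2000) study uniqueness for symmetric location mixtures. Monotonicity of the update in $\eta$, and the idea of comparing EMCRs by changing $\eta$ and the threshold one at a time, are already in QT. No result from these sources is assumed in the proofs.

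Section 2 sets up the notation, and Section 3 describes the two methods. Section 4 proves the main result. Section 5 treats unequal variances, Section 6 gives the counterexamples, and Section 7 concludes. Propositions 1–7 are numbered to match those in the article-in-press version of QT.

## 2. Problem formulation and notation

Cluster $C_k$ has the $\mathrm N(\mu_k,\sigma_k^2)$ density $\phi_k$, where $\mu_1<\mu_2$ and, by reflecting and relabeling if necessary, $\sigma_1\le\sigma_2$. An observation $X$ comes from $C_1$ with probability $\eta\in[0,1]$, so its density is $p_\eta=\eta\phi_1+(1-\eta)\phi_2$. Put $\Delta=\mu_2-\mu_1$ and $\bar\mu=(\mu_1+\mu_2)/2$. The standard normal p.d.f. and c.d.f. are $\phi$ and $\Phi$. The words *increasing* and *decreasing* are used in the strict sense.

The rule that assigns $x\le t$ to $C_1$ and $x>t$ to $C_2$ has EMCR

$$R(\eta,t)=\eta\,\Phi\Big(\frac{\mu_1-t}{\sigma_1}\Big)+(1-\eta)\,\Phi\Big(\frac{t-\mu_2}{\sigma_2}\Big).\tag{2.1}$$

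As in QT, the asymptotic form of each method is the form it takes when the population distribution is known.

## 3. Review of two clustering methods

### 3.1. *K*-means algorithm

One step replaces the threshold $t$ by the midpoint of the two cluster means,

$$T_\eta(t)=\tfrac12\{E_\eta(X\mid X\le t)+E_\eta(X\mid X>t)\}.$$

The threshold equation, (4.8) in QT, is

$$T_\eta(c)=c.\tag{3.1}$$

The map $T_\eta$ is continuous. It is also increasing, because raising $t$ adds points at the top of the lower cluster and removes points from the bottom of the upper one. Its iterates therefore form a monotone sequence that cannot cross a solution of (3.1). If bounded, they converge to the first solution met in the direction of the first step.

Fix any nonincreasing starting rule $s:[0,1]\to[\mu_1,\mu_2]$ with $s(\eta)+s(1-\eta)=2\bar\mu$. The mixture mean $s(\eta)=E_\eta X$ and the constant $s(\eta)=\bar\mu$ are examples. Define

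$$c(\eta)=\lim_{n\to\infty}T_\eta^{\,n}(s(\eta)),\qquad R_{\rm KM}(\eta)=R(\eta,c(\eta)).$$

Proposition 2 and Lemma 2(d) show that the limit exists.

### 3.2. MM method

The Bayes rule assigns $x$ to $C_1$ on the set $I_\eta=\{x:\eta\phi_1(x)>(1-\eta)\phi_2(x)\}$. It makes the less probable error at every $x$, so its EMCR

$$R_{\rm MM}(\eta)=\int\min\{\eta\phi_1(x),(1-\eta)\phi_2(x)\}\,dx\tag{3.2}$$

is the smallest possible.

## 4. Univariate normal homoscedastic mixtures with two clusters

Let $\sigma_1=\sigma_2=\sigma$. After an affine change of variable, $\sigma=1$, $\mu_1=-a$ and $\mu_2=a$, where $a=\Delta/(2\sigma)$. Then $\phi_2(x)/\phi_1(x)=e^{2ax}$, and the Bayes rule has threshold

$$d(\eta)=\frac1{2a}\ln\frac{\eta}{1-\eta}\in[-\infty,\infty].$$

From (2.1) we have $R(1-\eta,-t)=R(\eta,t)$, and

$$\begin{aligned}
\partial R/\partial\eta&=\Phi(-a-t)-\Phi(t-a)&&\text{has the sign of }-t,\\
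\partial R/\partial t&=\phi_1(t)\{(1-\eta)e^{2at}-\eta\}&&\text{has the sign of }t-d(\eta).
\end{aligned}\tag{4.1}$$

### 4.1. EMCR of the MM method

**Proposition 1.** *The function $R_{\rm MM}$ is symmetric about $\frac12$. It increases from $0$ to $\Phi(-a)$ on $[0,\frac12]$.*

**Proof.** Symmetry follows from $d(1-\eta)=-d(\eta)$, and the end values from $d(0)=-\infty$ and $d(\frac12)=0$. If $\eta<\eta'\le\frac12$, then $d(\eta)<d(\eta')\le0$, and (4.1) gives

$$R(\eta,d(\eta))<R(\eta,d(\eta'))\le R(\eta',d(\eta')).\qquad\square$$

### 4.2. EMCR of the *K*-means algorithm

Only one inequality is needed.

**Lemma 1.** *Let $p$ and $q$ be positive densities with finite means such that $p/q$ is increasing. On any half-line $J$, the conditional mean under $p$ exceeds the conditional mean under $q$.*

**Proof.** Rescale both densities to have mass one on $J$. Their ratio is still increasing, so $p-q$ changes sign from negative to positive at some $x_0\in J$. The difference of the means is $\int_J(x-x_0)\{p(x)-q(x)\}\,dx>0$. $\square$

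**Corollary 1.** (a) *$T_\eta(t)$ is decreasing in $\eta$.*

(b) *If $X$ has a positive, strictly log-concave density, for example a normal one, then $E(X-t\mid X\le t)$ and $E(X-t\mid X>t)$ are decreasing in $t$. Hence so is their average $T(t)-t$.*

**Proof.** (a) For $\eta<\eta'$, the ratio

$$\frac{p_\eta(x)}{p_{\eta'}(x)}=\frac{\eta+(1-\eta)e^{2ax}}{\eta'+(1-\eta')e^{2ax}}$$

is increasing in $x$. Apply Lemma 1 on each side of $t$.

(b) Let $p$ be the density and let $t<t'$. The densities of $X-t$ and $X-t'$ have ratio $p(y+t)/p(y+t')$, which is increasing in $y$ by strict concavity of $\ln p$. Apply Lemma 1 on each side of $0$. $\square$

**Proposition 2.** *For every $\eta$, the limit $c(\eta)$ exists and solves (3.1). All solutions of (3.1) lie in $[-a,a]$.*

**Proof.** A normal density is symmetric about its mean, so $T_0(a)=a$ and $T_1(-a)=-a$. By Corollary 1,

$$T_\eta(t)\le T_0(t)\le t\quad(t\ge a),\qquad T_\eta(t)\ge T_1(t)\ge t\quad(t\le-a),$$

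and the last inequality in each chain is strict when $|t|>a$. Thus there is no solution outside $[-a,a]$. Moreover, the increasing map $T_\eta$ sends this interval into itself, so the iterates are bounded and converge. $\square$

**Proposition 3.** *The threshold $c(\eta)$ is decreasing, hence one-to-one, and satisfies $c(1-\eta)=-c(\eta)$. Also $c(0)=a$, $c(\frac12)=0$ and $c(1)=-a$.*

**Proof.** Let $\eta<\eta'$. If $t\ge t'$, then $T_\eta(t)\ge T_\eta(t')>T_{\eta'}(t')$. Since $s(\eta)\ge s(\eta')$, the two sequences of iterates stay in this order, and $c(\eta)\ge c(\eta')$. Equality is impossible, because by Corollary 1(a) the two maps have no common fixed point.

The density of $-X$ is $p_{1-\eta}$, so $T_{1-\eta}(-t)=-T_\eta(t)$. Together with $s(1-\eta)=-s(\eta)$, this gives $c(1-\eta)=-c(\eta)$ and in particular $c(\frac12)=0$. By Corollary 1(b), $a$ is the only fixed point of $T_0$, which gives the end values. $\square$

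**Proposition 4.** *The function $R_{\rm KM}$ is symmetric about $\frac12$. It decreases from $\frac12$ to $\Phi(-a)$ on $[0,\frac12]$. Consequently (1.1) holds, and the two EMCRs are equal only at $\eta=\frac12$.*

**Proof.** Symmetry and the end values follow from Proposition 3. If $\eta<\eta'\le\frac12$, then $d(\eta)<0\le c(\eta')<c(\eta)$, and (4.1) gives

$$R(\eta',c(\eta'))\le R(\eta,c(\eta'))<R(\eta,c(\eta)).$$

The last sentence follows by combining this with Proposition 1. $\square$

This completes the proof of the main result. It did not use uniqueness, which we now establish in several cases. They include the mixture of $\mathrm N(1,1)$ and $\mathrm N(3,1)$ used throughout QT's homoscedastic study, and the three values of $\eta$ singled out in their Proposition 3.

**Proposition 3′.** *Equation (3.1) has exactly one solution if $\Delta\le2\sigma$, or if $\eta\in\{0,\frac12,1\}$.*

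**Proof.** With $w=\eta\phi_1/p_\eta$, differentiation gives $(\ln p_\eta)''=-1+4a^2w(1-w)$. If $a\le1$ or $\eta\in\{0,1\}$, this is negative except possibly at one point, and Corollary 1(b) applies.

Now let $\eta=\frac12$. By symmetry and Proposition 2, it suffices to show that $T_{1/2}(t)<t$ for $0<t\le a$. Put $q=\Pr(|X|\le t)$ and $u=E(X-t\mid X>t)$. The two clusters have masses $(1\pm q)/2$ and $EX=0$, so $T_{1/2}(t)=(t+u)q/(1+q)$. We must therefore show that $qu<t$.

Let $z=a-t\ge0$. By Lemma 1, $u$ is at most its value under $\phi_2$. Hence, using $\phi(0)<0.4$,

$$u\le z+\frac{\phi(z)}{\Phi(z)}\le z+0.8,\qquad q=\Phi(t-a)-\Phi(-t-a)\le2t\phi(z)\le\frac{0.8\,t}{1+z^2/2}.$$

Finally, $1+z^2/2-0.8(z+0.8)=(z-0.8)^2/2+0.04>0$. $\square$

**Remark 1.** For $\eta<\frac12$ and $t\le0$ we now have $T_\eta(t)>T_{1/2}(t)\ge t$. Thus *every* solution $c$ of (3.1) is positive, and by (4.1) it satisfies $R(\eta,c)>R(\eta,0)=\Phi(-a)>R_{\rm MM}(\eta)$. By symmetry, the MM method is strictly better for all $\eta\ne\frac12$, whichever solution is used.

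## 5. Univariate normal heteroscedastic mixtures with two clusters

Now let $\sigma_1<\sigma_2$. Write $z_k(x)=(x-\mu_k)/\sigma_k$ and $\eta^{**}=\sigma_1/(\sigma_1+\sigma_2)<\frac12$.

### 5.1. EMCR of the MM method

**Proposition 5.** *The function*

$$g(\eta)=\Pr(X\notin I_\eta\mid C_1)-\Pr(X\in I_\eta\mid C_2)$$

*has a unique zero $\bar\eta$, and $\eta^{**}<\bar\eta<1$. The EMCR $R_{\rm MM}$ is increasing on $[0,\bar\eta]$ and decreasing on $[\bar\eta,1]$.*

**Proof.** Since $\ln(\phi_1/\phi_2)$ is a concave quadratic, $I_\eta$ is empty for small $\eta$. After that it is an interval $(d_1,d_2)$, which grows continuously from a point to the whole line. So $g$ is continuous, equals $1$ at first, and then decreases to $-1$.

The integrand in (3.2) is Lipschitz in $\eta$ with the integrable constant $\phi_1+\phi_2$. At each $\eta\in(0,1)$ it is differentiable in $\eta$ for all but at most two $x$. Differentiation under the integral therefore gives $R_{\rm MM}'=g$.

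At $\eta^{**}$ we have $I_\eta=\{|z_1|<|z_2|\}$. Its endpoints satisfy $z_1(d_1)=z_2(d_1)=-\Delta/(\sigma_2-\sigma_1)$ and $z_1(d_2)=-z_2(d_2)$. Hence $g(\eta^{**})=2\Phi(-\Delta/(\sigma_2-\sigma_1))>0$. $\square$

The equation $g(\eta)=0$ is (5.5) in QT.

### 5.2. EMCR of the *K*-means algorithm

The likelihood ratio is no longer monotone. We use instead the fact that (3.1) is quadratic in $\eta$. Put

$$F=\Pr(X\le t),\quad S=1-F,\quad U=E(X-t)^+,\quad L=E(t-X)^+,$$

and let a subscript $k$ denote the same quantities under $\phi_k$. Each is linear in $(\eta,1-\eta)$, so

$$G(\eta,t):=2FS\{T_\eta(t)-t\}=UF-LS=\eta^2A_1+\eta(1-\eta)B+(1-\eta)^2A_2,\tag{5.1}$$

where $A_k(t)=U_kF_k-L_kS_k$ and $B(t)=U_1F_2+U_2F_1-L_1S_2-L_2S_1$.

**Lemma 2.** (a) *$A_k(t)$ has the sign of $\mu_k-t$.*

(b) *If $t\in[\mu_1,\mu_2]$, $0<\eta<\eta'<1$ and $G(\eta,t)\le0$, then $G(\eta',t)<0$.*

(c) *$B(\mu_1)>0$, and $B(\mu_2)\le0$ if and only if*

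$$\Delta\ge\sigma_2\sqrt{2/\pi}\,\{2\Phi(\Delta/\sigma_1)-1\}.\tag{5.2}$$

(d) *Outside a bounded interval that does not depend on $\eta$, $G(\eta,t)$ has the sign of $-t$. In particular, the iterates are bounded and $c(\eta)$ exists.*

**Proof.** (a) For a single normal density, $T(t)-t$ vanishes at the mean and is decreasing by Corollary 1(b).

(b) With $r=\eta/(1-\eta)$, we have $G/\{\eta(1-\eta)\}=rA_1+B+A_2/r$. This is decreasing in $r$, since $A_1\le0\le A_2$ and they are not both zero.

(c) At $t=\mu_k$ we have $F_k=S_k=\frac12$ and $U_k=L_k=\sigma_k\phi(0)$. Also $U_j-L_j=\mu_j-t$ for each $j$. Hence

$$B(\mu_2)=\sigma_2\phi(0)\{2\Phi(\Delta/\sigma_1)-1\}-\tfrac12\Delta,\qquad B(\mu_1)=\tfrac12\Delta-\sigma_1\phi(0)\{2\Phi(\Delta/\sigma_2)-1\}.$$

The first formula gives (5.2). Since $2\Phi(x)-1<2\phi(0)x$ for $x>0$, the second exceeds $\Delta(\frac12-\frac1\pi)>0$.

(d) The ratios $U/S$ and $L/F$ are weighted averages of the corresponding component ratios. As $t\to\infty$, $U_k/S_k$ decreases by Corollary 1(b), while $L_k/F_k\ge t-\mu_k\to\infty$. So $G<0$ for large $t$, uniformly in $\eta$. The case $t\to-\infty$ is symmetric. Thus $T_\eta$ maps every sufficiently large interval $[-b,b]$ into itself. $\square$

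**Proposition 6.** (a) *$c(\frac12)>\bar\mu$.*

(b) *If (5.2) holds, then $c(\eta)$ is decreasing, with $c(0)=\mu_2$ and $c(1)=\mu_1$.*

(c) *If (5.2) fails, then no choice of solutions of (3.1) is nonincreasing in $\eta$ on $[0,1]$.*

**Proof.** (a) The starting point $s(\frac12)=\bar\mu$ is the mean of $p_{1/2}$, so $U=L$ there. Hence

$$G(\tfrac12,\bar\mu)=U(F-S)=U\Big\{\Phi\Big(\frac{\Delta}{2\sigma_1}\Big)-\Phi\Big(\frac{\Delta}{2\sigma_2}\Big)\Big\}>0,$$

and the iterates move upward.

(b) By Lemma 2(a), the only solutions for $\eta=0$ and $\eta=1$ are $\mu_2$ and $\mu_1$, respectively. For $0<\eta<1$, parts (a) and (c) of that lemma give $G(\eta,\mu_1)>0>G(\eta,\mu_2)$, so $\mu_1<c(\eta)<\mu_2$.

Let $0<\eta<\eta'<1$ and put $v=\max\{c(\eta),s(\eta)\}$. If $v>c(\eta)$, the iteration descends from $v$ to the first solution it meets. So in either case $G(\eta,\cdot)\le0$ on $[c(\eta),v]$, and by Lemma 2(b), $G(\eta',\cdot)<0$ there. The iterates for $\eta'$ start at or below $v$, and they stay there because $T_{\eta'}(v)<v$. Their limit cannot lie in $[c(\eta),v]$, so $c(\eta')<c(\eta)$.

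(c) Now $B(\mu_2)>0$. On $[\mu_1,\mu_2]$ we have $A_2\ge0$. Near $\mu_2$ the function $B$ has a positive lower bound, and on the rest of the interval $A_2$ has one. By (5.1), $G(\eta,\cdot)>0$ on all of $[\mu_1,\mu_2]$ for small $\eta>0$. But a nonincreasing choice of solutions would have to lie between its end values $\mu_2$ and $\mu_1$. $\square$

**Proposition 7.** *If (5.2) holds, then $R_{\rm KM}$ is decreasing on $[0,\eta^{**}]$.*

**Proof.** For $\bar\mu\le t\le\mu_2$ we have $z_1(t)>|z_2(t)|$, and for $\eta\le\eta^{**}$ we have $(1-\eta)/\sigma_2\ge\eta/\sigma_1$. On this rectangle, therefore,

$$\frac{\partial R}{\partial\eta}=\Phi(-z_1)-\Phi(z_2)<0,\qquad\frac{\partial R}{\partial t}=\frac{1-\eta}{\sigma_2}\phi(z_2)-\frac{\eta}{\sigma_1}\phi(z_1)>0.$$

By Proposition 6, $c(\eta)$ is decreasing and lies in $[\bar\mu,\mu_2]$ for $\eta\le\eta^{**}$. The result follows. $\square$

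**Remark 2.** Condition (5.2) holds whenever $\Delta\ge0.8\,\sigma_2$ or $\sigma_2\le\pi\sigma_1/2$. In particular, it holds for QT's mixture of $\mathrm N(1,1)$ and $\mathrm N(4,4)$.

## 6. Counterexamples

### 6.1. Homoscedastic mixture

Take $\mathrm N(-10,1)$ and $\mathrm N(0,1)$ with $\eta=0.01$. For $t=-3$ and $t=-1$, the mass and the first moment of the first component above $t$ are less than $10^{-10}$ in absolute value. To well beyond the accuracy displayed below, the two cluster means are therefore

$$-\frac{0.1+0.99\,\phi(t)}{0.01+0.99\,\Phi(t)}\qquad\text{and}\qquad\frac{\phi(t)}{\Phi(-t)}.$$

| $t$ | $\phi(t)$ | $\Phi(t)$ | Lower mean | Upper mean | $T_\eta(t)$ |
|---|---|---|---|---|---|
| $-3$ | 0.004432 | 0.001350 | $-9.208$ | 0.004 | $-4.602$ |
| $-1$ | 0.241971 | 0.158655 | $-2.032$ | 0.288 | $-0.872$ |

Corollary 1(a) gives $T_\eta(-10)>-10$ and $T_\eta(0)<0$. Thus $T_\eta(t)-t$ has signs $+,-,+,-$ at $t=-10,-3,-1,0$, and (3.1) has at least three solutions. The choice among them matters. A solution in $(-5,-3)$ has EMCR below $0.002$, while one in $(-1,0)$ has EMCR above $0.15$.

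QT show correctly that a given threshold solves (3.1) for at most one $\eta$. Their uniqueness argument infers from this that a given $\eta$ has at most one threshold, which does not follow.

### 6.2. Heteroscedastic mixture

Take $\mu_1=0$, $\sigma_1=1$, $\mu_2=2$ and $\sigma_2=10$. Then $B(\mu_2)\approx2.808>0$, so (5.2) fails. By Proposition 6(c), the unconditional monotonicity claim in QT's Proposition 6 is false.

Their Proposition 7 fails for the same mixture. Differentiating $UF-LS$ gives $\partial G/\partial t=(U+L)p_\eta(t)-2FS$. At $(\eta,t)=(0,\mu_2)$, therefore,

$$\partial G/\partial t=\tfrac1\pi-\tfrac12\ne0,\qquad\partial G/\partial\eta=B(\mu_2).$$

By Lemma 2(a) and (d), all solutions tend to $\mu_2$ as $\eta\to0$. The implicit function theorem then shows that for small $\eta$ the solution is unique and continuously differentiable, with $c'(0)=B(\mu_2)/(\frac12-\frac1\pi)\approx15.45$. Hence

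$$R_{\rm KM}'(0)=\Phi(-2)-\tfrac12+\frac{\phi(0)}{10}\,c'(0)\approx0.139>0.$$

So the EMCR, as defined by (2.1) and in QT, increases near $\eta=0$.

## 7. Discussion and conclusions

The homoscedastic comparison follows from Lemma 1, the symmetry of the normal density and the two signs in (4.1). Following the iteration makes it unnecessary to evaluate the cluster means or to count the solutions of the threshold equation.

The results depart from QT's statements in two places, and Section 6 shows that a correction is needed in each. General uniqueness is replaced by a specified solution together with Proposition 3′. The heteroscedastic monotonicity results for *K*-means carry condition (5.2).

Three questions are not settled here. We have not found the exact range of $\Delta/\sigma$ for which the homoscedastic solution is unique for all $\eta$; it includes $(0,2]$ and excludes $10$. When several solutions exist, Remark 1 applies to the one that minimizes the within-cluster scatter globally, but we have not proved that this solution is monotone in $\eta$. Finally, (5.2) is shown to be necessary for monotonicity of the threshold, but only sufficient for that of the EMCR.

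## References

Dempster, A.P., Laird, N.M., Rubin, D.B., 1977. Maximum likelihood from incomplete data via the EM algorithm. J. Roy. Statist. Soc. Ser. B 39, 1–38.

Fleischer, P.E., 1964. Sufficient conditions for achieving minimum distortion in a quantizer. IEEE Internat. Conv. Rec., Part 1, 104–111.

Kearns, M., Mansour, Y., Ng, A.Y., 1997. An information-theoretic analysis of hard and soft assignment methods for clustering. Proc. 13th Conference on Uncertainty in Artificial Intelligence. arXiv:1302.1552.

Kieffer, J.C., 1983. Uniqueness of locally optimal quantizer for log-concave density and convex error weighting function. IEEE Trans. Inform. Theory 29, 42–47.

Lehmann, E.L., 1955. Ordered families of distributions. Ann. Math. Statist. 26, 399–419.

Lloyd, S.P., 1982. Least squares quantization in PCM. IEEE Trans. Inform. Theory 28, 129–137.

MacQueen, J.B., 1967. Some methods for classification and analysis of multivariate observations. Proc. Fifth Berkeley Symp. Math. Statist. Probab., vol. 1, 281–297.

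Mease, D., Nair, V.N., 2006. Unique optimal partitions of distributions and connections to hazard rates and stochastic ordering. Statist. Sinica 16, 1299–1312.

Milgrom, P., Roberts, J., 1994. Comparing equilibria. Amer. Econom. Rev. 84, 441–459.

Qiu, D., Tamhane, A.C., 2007. A comparative study of the *K*-means algorithm and the normal mixture model for clustering: Univariate case. J. Statist. Plann. Inference, doi:10.1016/j.jspi.2007.03.045.

Serov, V., Balanov, A., Bendory, T., 2026. The interplay of signal-to-noise ratio and variance misspecification in Gaussian mixtures. arXiv:2605.02448.

Trushkin, A.V., 1982. Sufficient conditions for uniqueness of a locally optimal quantizer for a class of convex error weighting functions. IEEE Trans. Inform. Theory 28, 187–198.

Yamamoto, W., Shinozaki, N., 2000. On uniqueness of two principal points for univariate location mixtures. Statist. Probab. Lett. 46, 33–42.
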